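# Polynomial Service Lag Is Unavoidable in Online Hierarchical Multi-resource Fair Queueing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A middlebox that serves grouped flows with several resources has a natural ideal, the fluid schedule that applies dominant resource fairness at every node of the hierarchy. We determine how far an online packet scheduler must fall behind this ideal at some node, in units of a maximum-size packet. Suppose there are $m$ resources and $n$ flows, each flow has fixed proportions between its resource demands, and $k$ different proportions occur. We give a deterministic scheduler with lag $O(mk\log n)$. Our main result is that the factor $k$ is necessary: with only two resources, there are hierarchies on which every online scheduler, even a randomized one, has worst-case lag $\Omega(\min\{k,(n/\log n)^{1/3}\})$. In contrast, lag $O(\log n)$ is attainable with one resource and any hierarchy, or with two resources and no hierarchy. For fixed $m\ge4$, the optimal randomized lag is $n^{1/2\pm o(1)}$ on inputs with $O(n^5)$ packets. If the proportions may vary within a flow, the optimal deterministic lag is $\Theta(n)$ for every fixed $m\ge2$.

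## I. Introduction

Middleboxes process packets with several resources, such as CPU and link bandwidth, and their traffic is grouped by tenant and service class. Each flow and each group should receive its fair share of these resources. Fair shares are defined in a fluid system, where packets are divisible, and a packet scheduler is judged by how closely it follows that system.

For one link and ungrouped flows, the fluid can be followed almost exactly: every flow can be kept within one packet of it [1], [2]. Fair queueing was later extended to hierarchies [3] and to multiple resources [4], [5]. You, Zhao, Feng, Quek and Li [6] combined the two extensions in Hierarchical Dominant Resource Fair Queueing (H-DRFQ). They computed the ideal share of each node and bounded the wait of a packet that arrives to an idle flow. Their bounds are sums over the competing flows, so they can grow linearly with the number of flows.

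This leaves a basic question open. Can a better scheduler keep every flow and every group within a few packets of its ideal service, as flows come and go?

In this paper, we show that it cannot. The error must grow polynomially, even with two resources and the fixed packet profiles assumed in [6]. The obstacle is information, not computation. A hierarchy lets future arrivals decide which half-served packets the fluid will finish first, and a packet scheduler has to commit before it knows.

Our contributions are as follows. In the first three items, each flow has a fixed *direction*, meaning fixed proportions between its demands, and $k$ is the number of directions.

- We give a deterministic scheduler with lag $O(mk\log n)$ at every node, for any weights and depth. With two resources it also achieves $O(\sqrt{n\log n})$, and $O(\log n)$ on a flat tree. (Section III)
- We prove a lower bound of $\Omega(\min\{k,(n/\log n)^{1/3}\})$ for all randomized online schedulers with two resources. When $n\ge k^3\log k$, scheduling each direction separately is therefore optimal in the worst case up to a factor $O(\log n)$. Constant depth already forces $\Omega(n^{1/3-\varepsilon})$. (Section IV)
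- For fixed $m\ge4$, we show that the optimal randomized lag has exponent $1/2$ in $n$, on inputs with $O(n^5)$ packets. (Sections III and IV)
- For first-in first-out (FIFO) pipelines, we show that the lower bounds hold whichever resource is used to measure service. If directions may vary within a flow, we show that linear lag is optimal for deterministic schedulers. (Section V)

## II. Preliminaries

In this section, we fix the model, recall the fluid schedule, and define the lag.

### A. Notations

There are $m$ resources of unit speed. A hierarchy is a tree with root $R$, positive node weights $\phi_v$, and $n\ge2$ leaves, which are the flows. We identify a node with the set of flows below it.

The *profile* of a packet is its nonzero vector $s\in[0,1]^m$ of processing times. Its *size* is $\|s\|_\infty$ and its *direction* is $s/\|s\|_\infty$. Unless stated otherwise, all packets of a flow have the same direction, which the scheduler knows in advance. An *input* is a finite list of packet arrivals. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

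### B. Review: The Fluid H-DRFQ Schedule

The fluid system receives the same arrivals as the real one. It serves the first unfinished packet of every backlogged flow, using the resources in the proportions of that packet's profile. Let $y_v\in\mathbb R^m$ be the total rate at which node $v$ uses the resources. The rates are determined by two rules:

1. The ratio $\|y_v\|_\infty/\phi_v$ is the same for all backlogged siblings.
2. $\|y_R\|_\infty=1$ whenever there is a backlog.

These rates are the ideal shares of [6] for the current set of backlogged flows. Let $F_{v,r}(t)$ be the fluid work done for $v$ on resource $r$ by time $t$. It can be computed online, and it grows at rate at most 1.

### C. Service Lag

Let $D_{v,r}(t)$ be the total processing time on resource $r$ of the packets of $v$ that have departed from the real system by time $t$.

**Definition 1 (Lag).** The lag of a scheduler on an input is
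$$\mathbb E\sup_{v,r,t}\big(F_{v,r}(t)-D_{v,r}(t)\big),$$
where the expectation is over the scheduler's random bits. Its worst-case lag $\alpha$ on a hierarchy is the supremum over inputs fixed in advance.

Our schedulers *release* packets into a FIFO pipeline, where each packet visits resources $1,\dots,m$ in turn. The lower bounds of Section IV allow any architecture and assume only the following.

- **(A1)** No packet departs before it arrives.
- **(A2)** The departures up to time $t$ depend only on the arrivals before $t$ and the random bits.
- **(A3)** $D_{R,r}(t)\le t$ for all $r$ and $t$.

## III. Schedulers That Track the Fluid

We first reduce scheduling to the choice of release times, and then give two release rules.

### A. From Releases to Departures

Let $P_{v,r}(t)$ be the work of $v$ on resource $r$ released by time $t$.

**Lemma 1.** If $|F_{v,r}(t)-P_{v,r}(t)|\le\beta$ for all $v,r,t$, then $-\beta\le F_{v,r}(t)-D_{v,r}(t)\le(2m+1)\beta$.

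*Proof:* The left inequality follows from $D\le P$. Number the packets in order of release, with release times $t_i$ and profiles $s_i$. Packet $j$ leaves the pipeline at time
$$\max_{i_0\le\dots\le i_m=j}\Big(t_{i_0}+\sum_{r=1}^m\ \sum_{i=i_{r-1}}^{i_r}s_{i,r}\Big).$$
The $r$th inner sum is at most $t_{i_r}-t_{i_{r-1}}+2\beta$, by the hypothesis at the root. So packet $j$ leaves by time $t_j+2m\beta$. Hence $D_{v,r}(t)\ge P_{v,r}(t-2m\beta)\ge F_{v,r}(t)-(2m+1)\beta$. ∎

### B. Deficit Descent

Take an ordered list of flows and give each packet a *mass* in $(0,1]$. The deficit $\delta(S)$ of a set $S$ of flows is the mass served by the fluid, counted pro rata, minus the mass released. Build a binary tree of height at most $h=\lceil\log_2n\rceil$ over the list.

> **Algorithm 1: Deficit Descent**
>
> Whenever the deficit of the list is at least 1, or is positive while the list has no fluid backlog:
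> 1. Start at the top of the binary tree.
> 2. Move to a child with positive deficit until a flow is reached.
> 3. Release the first unreleased packet of that flow.

**Lemma 2.** Algorithm 1 releases every packet. At all times, every flow has deficit greater than $-1$, the list has deficit at most 1, and every interval $I$ of the list has $|\delta(I)|\le2h+1$.

*Proof:* A node with positive deficit has a child with positive deficit, and a flow with positive deficit has an unreleased packet. So the algorithm is well defined. When the fluid backlog is zero, all deficits are nonnegative, and the algorithm brings them to zero.

The deficit of a tree node decreases only when it is positive, and then by at most 1. It therefore stays above $-1$. The release rule keeps the deficit of the list at most 1. Both $I$ and its complement are disjoint unions of at most $2h$ tree nodes, so $-2h\le\delta(I)\le1+2h$. ∎

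**Theorem 3.** Suppose each flow has a fixed direction. There are deterministic online schedulers for which $|F_{v,r}(t)-D_{v,r}(t)|$ is always

1. $O(mk\log n)$, on every hierarchy;
2. $O(\log n)$, if $m=2$ and the hierarchy is flat;
3. $O(\sqrt{n\log n})$, if $m=2$, on every hierarchy.

*Proof:* By Lemma 1, it suffices to bound $|F-P|$.

For 1), use one list per direction, in depth-first order, with size as mass. Every node meets every list in an interval, so $|F-P|\le k(2h+1)$.

For $m=2$, use the mass $(s_1+s_2)/2$, and let $\theta_i=s_1/(s_1+s_2)$ for flow $i$. Writing $\delta_i$ for its deficit, we have $F_{v,1}-P_{v,1}=2\sum_{i\in v}\delta_i\theta_i$. The second resource is symmetric.

For 2), use one list sorted by $\theta_i$. Single flows are intervals. At the root, $\sum_i\delta_i\theta_i=\int_0^1\delta(\{i:\theta_i>x\})\,dx=O(\log n)$.

For 3), cut $[0,1]$ into $q=\lceil\sqrt{n/\log n}\,\rceil$ equal ranges, and use one list per range in depth-first order. Lemma 2 gives $\sum_i|\delta_i|\le q+2n$. Replacing each $\theta_i$ by the midpoint of its range thus changes the sum by $O(n/q)$. The resulting sum is $O(q\log n)$. ∎

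### C. Random Thresholds

**Theorem 4.** There is a randomized online scheduler with lag $O(m\sqrt{n\log(2mN)})$ on inputs with $N$ packets, even if directions vary within a flow.

*Proof:* Give each packet an independent uniform number $U\in(0,1]$, and release it when the fluid has served a fraction $U$ of it. At a fixed time at most $n$ packets are partly served. Thus $F_{v,r}-P_{v,r}$ is a sum of at most $n$ independent terms in $[-1,1]$ with mean zero.

Choose at most $mN+2$ times, including the start and the end, between which $\sum_rF_{R,r}$ grows by at most 1. By monotonicity, these times control all others up to an additive 1. The nodes give at most $2N$ distinct sets of packets. Hoeffding's inequality and a union bound yield $\mathbb E\sup|F-P|=O(\sqrt{n\log(2mN)})$. Now apply Lemma 1. ∎

## IV. Lower Bounds on the Service Lag

In this section, we prove that no online scheduler can do much better than Theorem 3(1).

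### A. Overview

Let the fluid serve half of each of many packets. The scheduler is then ahead on some of them and behind on the others. Arrange these errors in a matrix whose rows are groups and whose columns are directions. Next, let the fluid finish a random set of rows and columns while the rest is frozen. Because the choice is random, the remaining errors do not cancel.

The scheduler can compensate only by withholding packets that the fluid has finished. A row is a node, so it can withhold at most $\alpha$. A column is not a node, but we will show that keeping all resources busy limits what it can withhold as well.

We repeat this on coarser and coarser blocks of the matrix. With two resources, the scheduler's allowance shrinks faster than its lead. In the end one group is further ahead than the capacity permits.

### B. The Hierarchy

Fix $d\in\{1,2\}$, an even integer $c\ge2$, and an integer $H\ge1$. We use $m=2d$ resources. All implied constants are absolute until the proof of Theorem 11.

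*1) Types.* Let $w_H=1$ and $w_j=w_{j+1}/(c(1+2^{-j}))$ for $0\le j<H$. Define
$$\Theta=\Big\{\sum_{j=0}^{H-1}a_jw_j:\ a_j\in\{0,\dots,c-1\}\Big\}.$$
A *level-$j$ band* is the convex hull of the points with given digits $a_j,\dots,a_{H-1}$. Level-0 bands are points. By induction, a level-$j$ band with $j\ge1$ has length at most $cw_{j-1}\le(1-2^{-j})w_j$. In particular $\Theta\subset[0,1)$.

The numbers $2^{-j}w_j$ are nondecreasing, and $\prod_{j\ge0}(1+2^{-j})<5$. So distinct level-$j$ bands are at distance at least
$$g_j=2^{-j}c^{\,j-H}/5.\tag{1}$$

A flow of *type* $\theta\in\Theta^d$ has direction
$$s(\theta)=\Big\langle1,\tfrac{1+\theta_1}2\Big\rangle\quad(d=1),\qquad s(\theta)=\Big\langle1,\tfrac{1+\theta_1}2,\tfrac{1+\theta_2}2,\tfrac{2+\theta_1^2+\theta_2^2}4\Big\rangle\quad(d=2).$$
Resource 1 is dominant for all types, and we measure amounts of work on it.

*2) Skeleton.* Take a tree of depth $2H$. Each node has $c^2$ children in the upper $H$ levels and $c^d$ children in the lower $H$ levels. For $0\le j\le H$, the nodes at depth $H-j$ are the *level-$j$ rows*. There are $\nu_j=c^{2(H-j)}$ of them.

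The $Z=c^{(2+d)H}$ leaves are the *data flows*. The lower $H$ edges leading to a data flow spell the digits of its type, most significant first. Thus each level-0 row has one data flow of each type.

A data flow $z$ is *loaded* if the digit $a_0$ of its first coordinate is even. Let $z^+$ be the sibling obtained by increasing that digit by one.

*3) Blockers.* Above each non-root skeleton node $u$, insert a *gate* with two children: $u$ itself and a new group $B_u$. For each data flow $z$ below the skeleton parent of $u$, the group $B_u$ contains a *blocker* flow $b(u,z)$ of the same type as $z$. Each $B_u$ has weight $1/\eta$, and all other weights are 1. Call the resulting tree $X$. Note that $B_u$ is not below $u$.

*4) Copies.* The root $R$ has $m$ children of equal weight. They are $X$ and the copies obtained by cyclically shifting the resources. All copies receive the same arrivals. The hierarchy has depth $4H+2$ and
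$$n\le3mHc^2Z\tag{2}$$
flows. We set $\eta=1/(200n^3)$.

### C. The Inputs

At time 0, each loaded data flow receives one packet of size 1. Data flows receive no other packets. The rest of the input is a sequence of consecutive *moves*.

A move is given by a loaded flow $z$, a target $x\in\{1/2,1\}$, and a flow $z'\in\{z,z^+\}$. Consider the skeleton path from the top to $z$. For each skeleton sibling $u$ of a node on this path, the blocker $b(u,z')$ is *fed*: it receives a packet of size $\eta$ whenever its fluid backlog is zero. The move ends when the fluid has served a total of $x$ to $z$.

During a move, we call $z$ and the fed blockers *driven*. Fluid service to any other flow of $X$ is *stray*.

**Lemma 5.** In a sequence of at most $Z$ moves, the total stray service is at most $1/8$. The fluid backlog of all blockers together never exceeds $n\eta\le1/8$. The input has $O(n^5)$ packets.

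*Proof:* Each blocker has fluid backlog at most $\eta$. The node $X$ is served at rate at least $1/m$. If no group $B_v$ with $v$ on the path to $z$ is backlogged, then $z$ gets rate at least $1/(mZ)$. Otherwise the highest such group gets rate at least $1/(2mZ)$, and these groups are not fed. So a move lasts at most $2mZ(1+n\eta)\le16Z$.

Every other data flow lies below some $u$ for which $B_u$ is fed, so its rate is at most $\eta$. Unfed blockers receive at most $n\eta$ per move. The stray service therefore totals at most $Z(16Z^2\eta+n\eta)\le17n^3\eta<1/8$. The total duration is at most $16n^2$, which gives $O(n^2/\eta)$ packets. ∎

A *level-$j$ cell* is specified by a level-$j$ row and one level-$j$ band for each of the $d$ coordinates. It consists of all data flows and blockers below that row whose types lie in those bands. The only level-$H$ cell is $X$.

The main input is random and has the following phases.

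- **Opening.** For every loaded $z$, in increasing order of $\theta_1$, make the move $(z,1/2,z^+)$.
- **Round $j$, for $j=0,\dots,H-1$.** Independently *select* each level-$j$ row, and each level-$j$ band of each coordinate, with probability $1/2$. A cell is selected if its row and all its bands are. Let $G_j$ be the union of the selected cells. For every data flow $z\notin G_j$ that is still backlogged in the fluid, in increasing order of $\theta_1$, make the move $(z,1,z)$.

Let $t_0$ be the end of the opening and $t_{j+1}$ the end of round $j$.

We also use auxiliary inputs that follow the main input up to some $t_j$ and then *close in coordinate $a$*. Such an input makes the move $(z,1,z)$ for all remaining backlogged data flows, in increasing order of $\theta_a$. Every one of these inputs has at most $Z$ moves, and none depends on the scheduler.

### D. What the Scheduler Can Withhold

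Fix a scheduler with finite worst-case lag $\alpha$ on this hierarchy. Let $\Lambda=1+\sup_{v,r,t}(F_{v,r}-D_{v,r})$ in a given run, and let $A=1+\alpha$. Then $\mathbb E\Lambda\le A$.

For a flow $i\in X$, put $e_i(t)=F_{i,1}(t)-D_{i,1}(t)$. For a set $S$ of flows and a function $f$ of the type, write
$$e(S,t)=\sum_{i\in S}e_i(t),\qquad e[f](t)=\sum_{i\in X}e_i(t)f(\theta^{(i)}),$$
where $\theta^{(i)}$ is the type of $i$. By (A1) and Lemma 5,
$$\sum_{i\in S}(e_i(t))_-\le\tfrac18\quad\text{if no data flow of $S$ is backlogged in the fluid.}\tag{3}$$

**Lemma 6.** Until the last move ends, $|e[f](t)|=O(\Lambda)$ for $f=1$ and $f=\theta_a$. If $d=2$, this also holds for $f=\theta_1^2+\theta_2^2$.

*Proof:* By symmetry the fluid loads all resources equally, so $F_{R,r}(t)=t$. By (A3), the differences $F-D$ of the $m$ copies on resource $r$ have a nonnegative sum. Each is at most $\Lambda$, so the difference for $X$ lies in $[-3\Lambda,\Lambda]$. That difference is $e[s_r]$. Each listed function is a fixed linear combination of the coordinates $s_r(\theta)$. ∎

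Lemma 6 controls only a few moments of the error. The next lemma controls the whole family
$$\psi_a(x,t)=e[(x-\theta_a)_+](t),\qquad x\in[0,1].$$

**Lemma 7.** For $0\le j\le H$ and each coordinate $a$,
$$\mathbb E\int_0^1|\psi_a(x,t_j)|\,dx=O((j+1)A).$$

*Proof:* We first claim that if a phase $[t,t']$ is ordered by $\theta_a$, then
$$\psi_a(x,t')\le\psi_a(x,t)+O(\Lambda)\quad\text{for all }x\in[0,1].\tag{4}$$
Both sides are linear between consecutive points of $\Theta\cup\{1\}$, so let $x$ be such a point. Let $\tau$ be the time at which all moves whose flow $z$ has $\theta_a<x$ are done. The driven flows have $\theta_a\le x$ before $\tau$, and $\theta_a\ge x$ after $\tau$. This also holds in the opening, because the first coordinate of $z^+$ is the successor in $\Theta$ of that of $z$.

Only fluid service increases $e_i$. So $e[(\theta_a-x)_+]$ increases by at most $1/8$ during $[t,\tau]$, and $e[(x-\theta_a)_+]$ increases by at most $1/8$ during $[\tau,t']$. The two quantities differ by $e[x-\theta_a]$, which is $O(\Lambda)$ by Lemma 6. This proves (4).

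Next we bound the negative part of $\psi_a$. Run the scheduler with the same random bits on the input that closes in coordinate $a$ at time $t_j$. Let $\Lambda'$ be the value of $\Lambda$ in that run. By (A2), both runs have the same errors at $t_j$. After the closing phase, $\psi_a\ge-1/8$ by (3). Hence (4) gives $\psi_a(x,t_j)\ge-O(\Lambda')$ for all $x$, and
$$\mathbb E\int_0^1(\psi_a(x,t_j))_-\,dx=O(A).\tag{5}$$

If $d=1$, applying (4) to the $j+1$ phases before $t_j$ gives $\psi_1(x,t_j)\le O((j+1)\Lambda)$. If $d=2$, Lemma 6 gives
$$\sum_{a=1}^2\int_0^1\psi_a(x,t_j)\,dx=e\Big[\tfrac{(1-\theta_1)^2+(1-\theta_2)^2}2\Big](t_j)=O(\Lambda).$$
In both cases the lemma follows from (5). ∎

**Lemma 8.** For $0\le j<H$,
$$\mathbb E\sum_{i\in X\setminus G_j}(e_i(t_{j+1}))_+=O\big((j+2)4^j\nu_jA\big).$$

*Proof:* At time $t_{j+1}$, no data flow outside $G_j$ is backlogged in the fluid. By (3), it suffices to cover $X\setminus G_j$ by $d+1$ of its subsets and bound the signed sum of the errors on each.

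The first subset consists of the flows that are not below a selected level-$j$ row. It is partitioned by the unselected level-$j$ rows and the groups $B_u$ for rows $u$ of levels $j,\dots,H-1$. These are at most $3\nu_j$ nodes of the hierarchy, and each has error at most $\Lambda$.

For each coordinate $a$, take the flows whose $\theta_a$ lies in an unselected level-$j$ band. Choose a continuously differentiable, piecewise quadratic $\chi:[0,1]\to[0,1]$ that equals 1 on the unselected bands and 0 on the selected ones, and is constant after the last band. Using two parabolic arcs in each gap, we can ensure $|\chi''|\le4/g_j^2$. By (1), this bound equals $100\cdot4^j\nu_j$.

The signed sum on this subset is $e[\chi(\theta_a)]$. Since $\chi'(1)=0$,
$$\chi(\theta_a)=\chi(1)+\int_0^1\chi''(x)(x-\theta_a)_+\,dx.$$
So the sum is at most $O(\Lambda)+100\cdot4^j\nu_j\int_0^1|\psi_a(x,t_{j+1})|\,dx$. Lemma 7 completes the proof. ∎

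### E. The Lead That Survives

We need the following standard form of Khintchine's inequality.

**Lemma 9.** Let $\xi_1,\dots,\xi_\ell$ be independent and uniform in $\{0,1\}$. For real numbers $y_i$,
$$\mathbb E\Big|\sum_i\xi_iy_i\Big|\ge\frac{\sum_i|y_i|}{2\sqrt{3\ell}}.$$

*Proof:* Let $T=\sum_i(2\xi_i-1)y_i$. Since $T$ is symmetric, the left side is at least $\mathbb E|T|/2$. We have $\mathbb ET^4\le3(\mathbb ET^2)^2$, so Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge\|y\|_2/\sqrt3$. Finally, $\|y\|_2\ge\|y\|_1/\sqrt\ell$. ∎

Define the expected lead at level $j$ by
$$L_j=\mathbb E\sum_{\text{level-}j\text{ cells }C}(e(C,t_j))_-,$$
and let $\rho=84\,c^{1+d/2}$.

**Lemma 10.** We have $L_0\ge3Z/32-O(A)$ and $L_H=O(A)$. For $0\le j<H$,
$$L_{j+1}\ge L_j/\rho-O\big((j+2)4^j\nu_jA\big).$$

*Proof:* The bound on $L_H$ is Lemma 6 with $f=1$.

The level-0 cell of a loaded flow $z$ consists of $z$ and blockers $b(u,z)$. The opening does not feed these blockers, so the cell has error $e_z(t_0)$. The fluid has served between $1/2$ and $5/8$ of the packet of $z$. Hence $|e_z(t_0)|\ge3/8$, whether or not that packet has departed. By (3) and Lemma 6, the $Z/2$ errors of the loaded flows sum to at most $O(\Lambda)$. The identity $y_-=(|y|-y)/2$ now gives the bound on $L_0$.

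For the recursion, we first check that round $j$ drives no flow of $G_j$. Consider a move on $z\notin G_j$. If a band of $z$ is unselected, all driven flows lie in that band. Otherwise the level-$j$ row of $z$ is unselected. Each fed blocker is then either below that row, or in a group $B_u$ with $u$ a row of level at least $j$. Such a group meets no level-$j$ cell.

For a level-$(j+1)$ cell $C'$, put
$$Y(C')=\sum_{\text{selected level-}j\text{ cells }C\subseteq C'}e(C,t_j).$$
Errors in $G_j$ increase during the round only through stray service. Therefore
$$\sum_{C'}(e(C',t_{j+1}))_-\ge\sum_{C'}Y(C')_--\frac18-\sum_{i\in X\setminus G_j}(e_i(t_{j+1}))_+.\tag{6}$$

Condition on the scheduler's random bits and the selections of earlier rounds. By (A2), this fixes the errors at $t_j$, while the selections of round $j$ remain independent and uniform.

The level-$j$ cells in $C'$ form an array with one index of range $c^2$ and $d$ indices of range $c$. A cell's selection indicator is a product of one bit for each index. Apply Lemma 9 to the indices in turn. Since $(2\sqrt3)^{d+1}<42$,
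$$\mathbb E|Y(C')|\ge\frac1{42\,c^{1+d/2}}\sum_{C\subseteq C'}|e(C,t_j)|.$$

Also $\mathbb E\sum_{C'}Y(C')=2^{-(d+1)}\sum_Ce(C,t_j)$. The flows outside all level-$j$ cells are blockers, so (3) gives $\sum_Ce(C,t_j)\le e(X,t_j)+1/8$, which is at most $O(\Lambda)$.

Removing the conditioning and using $Y_-=(|Y|-Y)/2$, we get $\mathbb E\sum_{C'}Y(C')_-\ge L_j/\rho-O(A)$. Substituting this and Lemma 8 into (6) proves the recursion. ∎

### F. Lag Bounds

**Theorem 11.** For all $n,k\ge2$ and $\varepsilon>0$, there are hierarchies with at most $n$ flows on which the worst-case lag $\alpha$ of every randomized online scheduler satisfies the following.

1. If $m\ge2$: $1+\alpha=\Omega(\min\{k,(n/\log n)^{1/3}\})$, with at most $k$ directions and depth $O(\log k)$.
2. If $m\ge2$: $1+\alpha=\Omega_\varepsilon(n^{1/3-\varepsilon})$, with depth depending only on $\varepsilon$.
3. If $m\ge4$: $1+\alpha=\Omega_\varepsilon(n^{1/2-\varepsilon})$, with depth depending only on $\varepsilon$.

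The hard inputs have $O(n^5)$ packets, and all packets of a flow have the same profile.

*Proof:* Resources beyond the first $2d$ can duplicate resource 1, which leaves the fluid unchanged. Put $\lambda=4\rho/c^2=336\,c^{d/2-1}$. Unrolling Lemma 10 gives
$$Z=O\Big(A\rho\,c^{2H}\sum_{j=0}^H(j+2)\lambda^j\Big).$$
Since $Z=c^{(2+d)H}$, this says
$$A=\Omega\left(\frac{c^{\,dH-1-d/2}}{\sum_{j=0}^H(j+2)\lambda^j}\right).\tag{7}$$

Let $d=1$ and $c\ge672^2$. Then $\lambda\le1/2$, so $A=\Omega(c^{H-3/2})$. The hierarchy has at most $2c^H$ directions and, by (2), at most $6Hc^{3H+2}$ flows.

For 1), fix $c=672^2$ and take the largest $H$ that $k$ and $n$ allow. Then $c^H=\Omega(\min\{k,(n/\log n)^{1/3}\})$. If no $H\ge1$ is allowed, the claim is trivial. For 2), fix $H$ with $(H-3/2)/(3H+2)\ge1/3-\varepsilon$, and take the largest even $c$ that $n$ allows.

For 3), let $d=2$. Then $\lambda=336$, so (7) gives $A=\Omega(c^{2H-2}400^{-H})$ with at most $12Hc^{4H+2}$ flows. Fix $H$ with $(2H-2)/(4H+2)\ge1/2-\varepsilon$, and again take $c$ as large as possible. ∎

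Combining Theorems 3, 4 and 11 gives the following.

**Corollary 1.** Fix $m$, and consider the best lag attainable on the worst hierarchy with $n$ flows of fixed directions.

1. If $m\ge2$, there are at most $k$ directions, and $n\ge k^3\log k$, it is $\Omega(k)$ and $O(k\log n)$ for large $k$. This holds for both deterministic and randomized schedulers.
2. If $m\ge4$ and the number of directions is unrestricted, it is $n^{1/2\pm o(1)}$ for randomized schedulers on inputs with $O(n^5)$ packets.

## V. Further Properties of the Lag

### A. The Choice of Resource Does Not Matter

Definition 1 counts lag on every resource, whereas [6] measures service on a node's dominant resource. We now show that the lower bounds hold under either convention. Here backlogs are measured by size, and the real backlog counts all packets that have arrived and not departed.

**Theorem 12.** Suppose the packets pass through a FIFO pipeline. Theorem 11 remains true if the lag is replaced by the expected maximum real backlog of a node, over the moments when that node's fluid backlog is at most 1.

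All entries of our directions are at least $1/2$, so such a node is behind on every resource.

*Proof:* Modify the copies other than $X$ by cutting each data packet into $1/\eta$ equal pieces. Each piece arrives when the fluid finishes the previous one. The fluid schedule is unchanged, and these copies always have fluid backlog at most 1. End every input with a closing phase, finishing at time $T$. Let $\Lambda$ be 1 plus the maximum in the statement.

Section IV used the lag bound in only two places. Lemma 8 applied it to nodes with fluid backlog at most $1/8$, and there it still applies. It remains to prove Lemma 6.

At time $T$ the root has fluid backlog at most 1, and hence real backlog at most $\Lambda$. Since $F_{R,r}(T)=T$, each resource is idle for at most $\Lambda$ during $[0,T]$.

Let $\tau=4(\Lambda+2)$ and $\tau\le t\le T$. A modified copy is served by the fluid at rate at least $1/4$, so packets of total size more than $\Lambda$ arrive to it during $(t-\tau,t]$. One of them must have departed by time $t$. By FIFO, so has every packet released by time $t-\tau$. Hence $D_{R,r}(t)\ge t-\tau-\Lambda$, which is also trivially true for $t<\tau$.

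Thus $|F-D|=O(\Lambda)$ at the root. The same holds at each modified copy, whose two backlogs are both $O(\Lambda)$. By subtraction it holds at $X$, which gives Lemma 6. ∎

### B. Directions That Vary Within a Flow

Dominant Resource Fair Queueing [4] allows the packets of a flow to have different directions. In that setting no deterministic scheduler improves on a linear bound.

**Theorem 13.** Fix $m\ge2$. Suppose directions may vary within a flow, and the packets of each flow must depart in order. The optimal worst-case lag is $\Theta(n)$ for deterministic schedulers. For randomized schedulers it is $\Omega(\sqrt n)$, which Theorem 4 matches within $O(\sqrt{\log n})$ on inputs of polynomial length. Both lower bounds use depth 3 and three profiles.

*Proof:* Releasing each packet when the fluid starts it gives lag $O(mn)$, by Lemma 1.

For the lower bounds it suffices to take $m=2$. Let $X$ have $q=\lfloor n/4\rfloor$ gates of equal weight. Each gate has a data flow of weight 1 and a blocker of weight $2q^2(q+1)$. Add a copy with the resources exchanged, and define $\Lambda$ as in Section IV-D. As in Lemma 6, the value $F-D$ for $X$ lies in $[-\Lambda,\Lambda]$ on both resources.

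At time 0, each data flow receives a packet $\langle1,1/2\rangle$. Let $e_z(t)$ be the fraction of this packet served by the fluid, minus 1 if it has departed. At the time $t_0$ when the fluid has served half of each, choose a set $J$ of gates.

Each blocker in $J$ now receives $2q(q+1)+1$ packets $\langle1,1\rangle$. Each data flow outside $J$ receives $q$ packets $\langle1,1\rangle$. The fluid finishes the latter flows at a time $t_1\le t_0+2q(q+1)$. Until then the blockers in $J$ stay backlogged, so the data flows in $J$ receive total service at most 1.

The two values of $F-D$ for $X$ differ by $\frac12\sum_ze_z$, so $\sum_ze_z(t_1)\ge-4\Lambda$. If $\Lambda\le q$, the first packet of every data flow outside $J$ has departed by $t_1$, and these flows have $e_z(t_1)=0$. Therefore
$$4\Lambda+1\ge\Big(\sum_{z\in J}e_z(t_0)\Big)_-.\tag{8}$$
If $\Lambda>q$, inequality (8) holds trivially.

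For a deterministic scheduler, let $J$ be the gates whose packet has departed by $t_0$. Then $|J|\ge q/2-\alpha$ and the right side of (8) is $|J|/2$. So $\alpha=\Omega(q)$.

For a randomized scheduler, choose $J$ uniformly at random. Each $|e_z(t_0)|$ equals $1/2$, and $\mathbb E\sum_ze_z(t_0)\le\alpha$. By Lemma 9, the right side of (8) has expectation $\Omega(\sqrt q)-O(\alpha)$. So $\alpha=\Omega(\sqrt q)$. ∎

### C. Discussion

Our lower bounds concern the cumulative service of all nodes, including groups, relative to the fluid. They do not contradict delay bounds for single flows such as those of [6]. They are asymptotic worst-case results, with large constants and with weights and packet sizes that differ by polynomial factors. The schedulers of Section III have to simulate the fluid system, and we have not evaluated them experimentally.

For two and three resources, we determine the dependence on $k$ but not the exponent in $n$. That exponent lies between $1/3$ and $1/2$, where the upper bound for three resources is randomized and assumes inputs of polynomial length.

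## VI. Related Works

The closest works fall into three classes.

***Fair Queueing with a Fluid Reference:*** Parekh and Gallager [1] and Bennett and Zhang [2] obtained the one-packet guarantees for a single link. For hierarchies on one link, Bennett and Zhang [3] bounded the worst-case fair index by a sum along the path to the root, and Luangsomboon and Liebeherr [7] gave a round-robin design. Ghodsi *et al.* [4] introduced multi-resource fair queueing, and Wang, Liang and Li [5] formulated its fluid model for ungrouped flows. Bhattacharya *et al.* [8] defined hierarchical dominant resource fairness for clusters. Our ideal shares come from You *et al.* [6]. To our knowledge, no superconstant lower bound on the lag was known for their setting.

***Online Rounding of Fluid Schedules:*** Rounding a scalar schedule is the chairman assignment problem [9], for which Liu and Reis [10] recently treated weighted items offline. Coppersmith *et al.* [11] showed that the greedy rule is optimal online, with logarithmic error. Algorithm 1 applies the same deficit idea on a binary tree, together with the standard dyadic decomposition of intervals. Rosenblum *et al.* [12] bounded the extra backlog caused by rounding fluid schedules in crossbar switches. There the number of capacity constraints grows with the switch, while our main lower bound needs only two.

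***Discrepancy under Deletions:*** Gupta *et al.* [13] studied vector balancing with insertions and deletions when signs may be changed, and singled out random deletions as a difficult case. A packet scheduler can revise a decision in one direction only, and it may keep a packet that the fluid has finished. Using Khintchine's inequality on rows and columns is classical, as in the Gale–Berlekamp switching game [14]. Our additions are the control of withheld work in Lemmas 7 and 8 and its iteration across scales.

## VII. Conclusions

We have studied how closely an online packet scheduler can follow the fluid H-DRFQ schedule at every node. For flows with fixed directions, logarithmic lag is attainable with a hierarchy on one resource and with two resources on a flat tree. With a hierarchy and two resources together, polynomial lag is unavoidable. When there are enough flows, the number of distinct directions determines the worst-case lag up to a logarithmic factor. An operator who needs tight service guarantees for groups on arbitrary hierarchies must therefore limit that number.

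## References

[1] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Trans. Netw.*, 1993.

[2] J. C. R. Bennett and H. Zhang, "WF²Q: Worst-case fair weighted fair queueing," *IEEE INFOCOM*, 1996.

[3] J. C. R. Bennett and H. Zhang, "Hierarchical packet fair queueing algorithms," *IEEE/ACM Trans. Netw.*, 1997.

[4] A. Ghodsi, V. Sekar, M. Zaharia, and I. Stoica, "Multi-resource fair queueing for packet processing," *ACM SIGCOMM*, 2012.

[5] W. Wang, B. Liang, and B. Li, "Multi-resource generalized processor sharing for packet processing," *IEEE/ACM IWQoS*, 2013.

[6] C. You, Y. Zhao, G. Feng, T. Q. S. Quek, and L. Li, "Hierarchical multi-resource fair queueing for packet processing," arXiv:2208.06091, 2022.

[7] N. Luangsomboon and J. Liebeherr, "A round-robin packet scheduler for hierarchical max-min fairness," arXiv:2108.09864, 2021.

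[8] A. A. Bhattacharya, D. Culler, E. Friedman, A. Ghodsi, S. Shenker, and I. Stoica, "Hierarchical scheduling for diverse datacenter workloads," *ACM SoCC*, 2013.

[9] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, 1980.

[10] S. Liu and V. Reis, "Weighted chairman assignment and flow-time scheduling," arXiv:2511.18546, 2025.

[11] D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser, and C. W. Wu, "The optimality of the online greedy algorithm in carpool and chairman assignment problems," *ACM Trans. Algorithms*, 2011.

[12] M. Rosenblum, C. Caramanis, M. X. Goemans, and V. Tarokh, "Approximating fluid schedules in crossbar packet-switches and Banyan networks," *IEEE/ACM Trans. Netw.*, 2006.

[13] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla, "Online discrepancy with recourse for vectors and graphs," *ACM-SIAM SODA*, 2022.

[14] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
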